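# A note on a least-squares proof of the optimality conditions for source term regularized parabolic control problems

Claude

*Autonomous unpublished manuscript*

We consider the source term regularization of a linear-quadratic control problem for the heat equation with a time-dependent control, a control bound, and pointwise state constraints. Under a Slater condition for the transformed control bound, Neitzel characterized the solution of the regularized problem by an optimality system in which the mixed constraints have $L^2$ multipliers. We give a short proof of this theorem, with the measure-driven adjoint equation and its initial condition understood by transposition. The multipliers are found by minimizing the residual of the optimality system. Two one-line estimates show that the minimum is attained, and expanding a square shows that it is zero. No multiplier rule, separation theorem, or change of the control variable is used. The argument also covers the elliptic problem with a scalar control.

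## 1 Introduction

This note gives a simpler proof of the main result of Neitzel [7, Theorem 3.3]. The underlying model problem is

$$\min\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\nu2\|u\|_{L^2(0,T)}^2 \tag{1.1}$$

subject to

$$y_t-\Delta y=u(t)e(x)\ \text{ in } Q:=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0, \tag{1.2}$$

and

$$y_a\le y\le y_b\ \text{ in } Q,\qquad u\le u_b\ \text{ in }(0,T). \tag{1.3}$$

Source term representation goes back to Tröltzsch and Yousept [13, 14] and, for parabolic equations, to Neitzel and Tröltzsch [8]. With $S$ the linear part of the control-to-state map, one substitutes $u=S^*v$ for a new control $v\in L^2(Q)$ and imposes the state bounds on $\lambda v+y$. The bound on $u$ then becomes a pointwise-in-time state constraint, of the kind studied in [5]. The theorem of [7] provides a measure on $[0,T]$ as multiplier for this constraint, and $L^2$ multipliers for the mixed constraints, although the order interval $[y_a,y_b]$ has empty interior in $L^2(Q)$.

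The proof in [7] inverts $\lambda+SS^*$ by the Fredholm alternative and takes $\lambda v+y$ as the control. It obtains the measure from the Karush-Kuhn-Tucker theorem in Banach spaces and constructs the other two multipliers pointwise. Finally, it transforms back and assembles the adjoint states from five auxiliary equations. One could also verify the regularity condition of Zowe and Kurcyusz [15], but this again leaves the existence of the multipliers to a general theorem based on separation. Penalty and augmented Lagrangian arguments avoid separation, see [3] in finite dimensions and [11] in Hilbert spaces. They require a sequence of approximating problems and a limit passage in their optimality conditions, in addition to bounds on the multipliers.

We instead minimize one explicit quadratic function of the three multipliers: half the squared norm of the gradient of the Lagrangian, plus the complementarity gap. This yields all multipliers at once, with their signs and the complementarity conditions, in the original variable $v$. Besides the weak solution theory of the heat equation, the only tool is that bounded sequences in the dual of a separable Banach space have weak-$*$ convergent subsequences.

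The ingredients have precedents. Proving Farkas' lemma through a nonnegative least-squares problem is a known device in finite dimensions, see Dax [2]. Up to sign, our quadratic function is the dual objective of the subproblem in Pshenichnyj's linearization method [9], and Tan [11] uses that subproblem to study multipliers in Hilbert spaces. The closest works in optimal control are Tröltzsch [12] and Meyer, Rösch, and Tröltzsch [6], who obtain $L^2$ multipliers for mixed constraints from a dual problem. Our contribution is the observation that the least-squares argument treats the measure and the $L^2$ multipliers together, needs no duality theorem, and reduces the theorem of [7] to a few lines.

## 2 Assumptions and solution operators

### 2.1 Preliminaries

The following hypotheses are implied by [7, Assumption 2.1].

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain, and $T,\nu,\lambda,\varepsilon>0$. The data satisfy $e,y_0\in L^2(\Omega)$, $u_b\in C([0,T])$, and $y_d,y_a,y_b\in L^2(Q)$ with $y_a\le y_b$.*

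Let $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and $\mathcal V=L^2(0,T;V)$, so that $\mathcal V\subset L^2(Q)\subset\mathcal V^*$. We set

$$W(0,T)=\{\varphi\in\mathcal V:\varphi_t\in\mathcal V^*\}.$$

The inner products of $H$, $L^2(0,T)$, and $L^2(Q)$ are written $(\cdot,\cdot)$, $(\cdot,\cdot)_I$, and $(\cdot,\cdot)_Q$, and the norms carry the same subscripts. We also use $(\cdot,\cdot)_Q$ for the pairing between $\mathcal V^*$ and $\mathcal V$.

The pairing between $C([0,T])$ and its dual is $\langle\cdot,\cdot\rangle$. A function $u\in L^2(0,T)$ is identified with the functional $(\cdot,u)_I$. Note that a nonnegative $\eta\in C([0,T])^*$ has norm $\langle1,\eta\rangle$. Finally,

$$(Bu)(t,x)=u(t)e(x),\qquad (B^*\varphi)(t)=(\varphi(t),e).$$

**Proposition 2.2.** *The space $W(0,T)$ embeds continuously into $C([0,T];H)$, and*

$$(y_t,\varphi)_Q+(y,\varphi_t)_Q=(y(T),\varphi(T))-(y(0),\varphi(0))\qquad\forall y,\varphi\in W(0,T). \tag{2.1}$$

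*For $h\in\mathcal V^*$ and $y_0\in H$, exactly one $y\in W(0,T)$ satisfies*

$$(y_t,\varphi)_Q+(\nabla y,\nabla\varphi)_Q=(h,\varphi)_Q\quad\forall\varphi\in\mathcal V,\qquad y(0)=y_0,$$

*and it depends linearly and continuously on $(h,y_0)$. If $h\in L^2(Q)$ and $y_0\in V$, then $y_t\in L^2(Q)$.*

*Proof.* These are textbook results, see [1, Chapter XVIII] or [10, Chapter III]. $\square$

### 2.2 The control-to-state operator on measures

We use the method of transposition, cf. [4]. Let

$$W_T=\{\varphi\in W(0,T):\varphi(T)=0\}.$$

By Proposition 2.2 with time reversed, $\varphi\mapsto-\varphi_t-\Delta\varphi$ is an isomorphism from $W_T$ onto $\mathcal V^*$. Denote its inverse by $Z$. Then

$$A:=B^*Z\colon\mathcal V^*\to C([0,T])$$

is bounded. Since $\mathcal V$ is a Hilbert space, the adjoint of $A$ is a bounded operator $S\colon C([0,T])^*\to\mathcal V$, given by

$$(h,S\rho)_Q=\langle Ah,\rho\rangle\qquad\forall h\in\mathcal V^*. \tag{2.2}$$

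Substituting $h=-\varphi_t-\Delta\varphi$, we find for $q\in\mathcal V$ that

$$q=S\rho\iff-(q,\varphi_t)_Q+(\nabla q,\nabla\varphi)_Q=\langle B^*\varphi,\rho\rangle\quad\forall\varphi\in W_T. \tag{2.3}$$

This is the weak form of $q_t-\Delta q=\rho\,e$, $q(0)=0$. The initial condition is part of (2.3), because $\varphi(0)$ is unrestricted.

By (2.1), the solution of (1.2) with $y_0=0$ satisfies (2.3) with $\rho=u$. Thus $S$ extends the usual control-to-state operator, and on $L^2(Q)$ the operator $A$ is the $S^*$ of the introduction. Moreover, (2.2) gives

$$(h,SAv)_Q=(Ah,Av)_I\qquad\forall h,v\in L^2(Q), \tag{2.4}$$

so $SA$ is symmetric and positive semidefinite on $L^2(Q)$.

## 3 The regularized problem

### 3.1 Problem formulation

Let $\hat y$ solve (1.2) with $u=0$. To $v\in L^2(Q)$ we associate the auxiliary state $z=Zv$, the original control $u=B^*z=Av$, and the state $y(v)=\hat y+SAv$. The regularized problem of [7] is

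$$\min\ f_\varepsilon(v):=\frac12\|y(v)-y_d\|_Q^2+\frac\nu2\|Av\|_I^2+\frac\varepsilon2\|v\|_Q^2 \tag{P$_\lambda$}$$

subject to

$$y_a\le\lambda v+y(v)\le y_b\ \text{ a.e. in }Q,\qquad Av\le u_b\ \text{ on }[0,T].$$

We call $v$ feasible if it satisfies these constraints. The Slater condition is that of [7, Assumption 3.1]. It asks for no margin in the mixed constraints.

**Assumption 3.1.** *There are a feasible $\tilde v\in L^2(Q)$ and a number $\delta>0$ with $A\tilde v\le u_b-\delta$ on $[0,T]$.*

The feasible set is then nonempty, closed, and convex. Since $f_\varepsilon$ is differentiable and strongly convex, there is a unique optimal control, and a feasible $\bar v$ is optimal if and only if

$$(g,v-\bar v)_Q\ge0\qquad\text{for all feasible }v. \tag{3.1}$$

Here $g$ is the gradient of $f_\varepsilon$ at $\bar v$, which by (2.4) equals

$$g=SA\big(y(\bar v)-y_d+\nu\bar v\big)+\varepsilon\bar v. \tag{3.2}$$

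### 3.2 Existence of regular Lagrange multipliers

Let $M=L^2(Q)\times L^2(Q)\times C([0,T])^*$, and let $M_+$ be its cone of nonnegative triples. For $m=(\mu_a,\mu_b,\eta)\in M$ and $v\in L^2(Q)$ define

$$\begin{aligned}
\sigma(v,m)&=(\lambda v+y(v)-y_a,\mu_a)_Q+(y_b-\lambda v-y(v),\mu_b)_Q+\langle u_b-Av,\eta\rangle,\\
Lm&=(\lambda+SA)(\mu_b-\mu_a)+S\eta.
\end{aligned}$$

Both are linear in $m$. By the definition of $\sigma$,

$$v\text{ is feasible}\iff\sigma(v,m)\ge0\quad\forall m\in M_+, \tag{3.3}$$

and by (2.2) and (2.4),

$$\sigma(v-h,m)=\sigma(v,m)+(h,Lm)_Q\qquad\forall v,h\in L^2(Q). \tag{3.4}$$

**Lemma 3.2.** *Let Assumptions 2.1 and 3.1 hold, and let $\bar v$ be feasible. Then (3.1) holds if and only if there is $m\in M_+$ with*

$$g+Lm=0\qquad\text{and}\qquad\sigma(\bar v,m)=0. \tag{3.5}$$

*Proof.* If (3.5) holds and $v$ is feasible, then $(g,v-\bar v)_Q=(\bar v-v,Lm)_Q=\sigma(v,m)\ge0$.

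Conversely, assume (3.1) and consider the residual

$$R(m)=\frac12\|g+Lm\|_Q^2+\sigma(\bar v,m),\qquad m\in M_+.$$

Both of its terms are nonnegative.

*The minimum is attained.* Let $m_k=(\mu_{a,k},\mu_{b,k},\eta_k)$ be a minimizing sequence, and put $\mu_k=\mu_{b,k}-\mu_{a,k}$. Subtracting $\min(\mu_{a,k},\mu_{b,k})$ from the first two components preserves $Lm_k$ and, since $y_a\le y_b$, does not increase $\sigma(\bar v,m_k)$. So we may assume $0\le\mu_{a,k},\mu_{b,k}\le|\mu_k|$.

Since $R(m_k)$ is bounded, so are $Lm_k$ and $\sigma(\bar v,m_k)$. The Slater condition and the semidefiniteness of $SA$ give, respectively,

$$\begin{aligned}
\delta\langle1,\eta_k\rangle&\le\sigma(\tilde v,m_k)=\sigma(\bar v,m_k)+(\bar v-\tilde v,Lm_k)_Q,\\
\lambda\|\mu_k\|_Q&\le\|(\lambda+SA)\mu_k\|_Q=\|Lm_k-S\eta_k\|_Q.
\end{aligned}$$

The first line bounds $\eta_k$, and then the second bounds $\mu_k$. Hence a subsequence of $(m_k)$ converges weakly-$*$ to some $m\in M_+$. Along it, $\sigma(v,m_k)\to\sigma(v,m)$ for every $v$, so $Lm_k\rightharpoonup Lm$ in $L^2(Q)$ by (3.4). By weak lower semicontinuity of the norm, $m$ minimizes $R$.

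*The minimum is zero.* Put $r=g+Lm$. For $m'\in M_+\cup\{-m\}$ and $0<s<1$ we have $m+sm'\in M_+$, and (3.4) gives

$$0\le R(m+sm')-R(m)=s\,\sigma(\bar v-r,m')+\frac{s^2}2\|Lm'\|_Q^2.$$

Dividing by $s$ and letting $s\to0$ yields $\sigma(\bar v-r,m')\ge0$. The choices $m'\in M_+$ show by (3.3) that $\bar v-r$ is feasible, so $(g,r)_Q\le0$ by (3.1). The choice $m'=-m$ now gives

$$0\ge\sigma(\bar v-r,m)=\sigma(\bar v,m)+(r,r-g)_Q\ge\sigma(\bar v,m)+\|r\|_Q^2.$$

Thus $r=0$ and $\sigma(\bar v,m)=0$. $\square$

Written in terms of adjoint states, this is the theorem of [7].

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold. A control $\bar v\in L^2(Q)$, with states $\bar y=y(\bar v)$ and $\bar z=Z\bar v$, solves $(P_\lambda)$ if and only if it is feasible and there are nonnegative multipliers $\mu_a,\mu_b\in L^2(Q)$, $\eta\in C([0,T])^*$ and adjoint states $p\in W(0,T)$, $q\in L^2(0,T;V)$ with*

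$$-(p_t,\varphi)_Q+(\nabla p,\nabla\varphi)_Q=(\bar y-y_d+\mu_b-\mu_a,\varphi)_Q\quad\forall\varphi\in\mathcal V,\qquad p(T)=0, \tag{3.6}$$

$$-(q,\varphi_t)_Q+(\nabla q,\nabla\varphi)_Q=(BB^*(\nu\bar z+p),\varphi)_Q+\langle B^*\varphi,\eta\rangle\quad\forall\varphi\in W_T, \tag{3.7}$$

$$(\mu_a,y_a-\lambda\bar v-\bar y)_Q=(\mu_b,\lambda\bar v+\bar y-y_b)_Q=\langle B^*\bar z-u_b,\eta\rangle=0, \tag{3.8}$$

$$\varepsilon\bar v+q+\lambda\mu_b-\lambda\mu_a=0. \tag{3.9}$$

*Proof.* Let $\bar v$ be feasible, let $m=(\mu_a,\mu_b,\eta)\in M_+$, and put $\mu=\mu_b-\mu_a$. Equation (3.6) has the unique solution $p=Z(\bar y-y_d+\mu)$. By (2.3), equation (3.7) then has the unique solution

$$q=S\big(B^*(\nu\bar z+p)+\eta\big)=SA(\nu\bar v+\bar y-y_d+\mu)+S\eta\in\mathcal V.$$

By (3.2), the left-hand side of (3.9) equals $g+Lm$. The three terms of $\sigma(\bar v,m)$ are nonnegative, so (3.8) is equivalent to $\sigma(\bar v,m)=0$. The system is therefore equivalent to (3.5), and Lemma 3.2 completes the proof. $\square$

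### 3.3 Further aspects

We compare Theorem 3.3 with the printed statement in [7]. Nothing in this subsection is needed for the proof above.

By Proposition 2.2 we have $p_t\in L^2(Q)$, so the first term in (3.6) is an ordinary inner product, as in [7]. The expression $y_a-\lambda\bar v+\bar y$ in [7, (3.9)] is a misprint for $y_a-\lambda\bar v-\bar y$, as [7, (3.6)] shows.

Furthermore, [7, (3.8)] lists $q(0)=0$ separately and does not mention the restriction $\varphi(T)=0$. We have read this as the transposed equation (3.7). The following example shows that such a reading is necessary.

**Example 3.4.** Let $\Omega=(0,\pi)$, $e=\sin x$, and $y_0=0$. For the Dirac measure $\delta_0$ at $t=0$, (2.1) and (2.3) give $S\delta_0=\exp(-t)\sin x$. Set

$$\bar v=-\varepsilon^{-1}S\delta_0,\qquad y_d=y(\bar v)+\nu\bar v,\qquad u_b(t)=(A\bar v)(t)+t,$$

and let $y_b=-y_a$ be a large constant. Since $A\bar v<0$ on $[0,T)$, the control $2\bar v$ is a Slater point. The triple $(0,0,\delta_0)$ satisfies (3.5), so $\bar v$ is optimal.

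The mixed constraints are inactive. Hence (3.6), (3.8), and (3.9) force

$$\mu_a=\mu_b=0,\qquad p=-\nu\bar z,\qquad q=\exp(-t)\sin x,\qquad\langle t,\eta\rangle=0.$$

In particular, the trace of $q$ at $t=0$ is not zero. Moreover, for $\varphi=t\sin x\notin W_T$, the right-hand side of (3.7) vanishes, while the left-hand side equals $-\frac\pi2T\exp(-T)$.

An atom of $\eta$ at $t=0$ is the only obstruction to a vanishing initial trace. Indeed, let $q=S\rho$ with $\rho=B^*(\nu\bar z+p)+\eta$. If $h\in L^2(Q)$ vanishes for $t>\tau$, then so does $Zh$, and testing its equation with $Zh$ gives $\max_t\|(Zh)(t)\|\le2\|h\|_{L^1(0,\tau;H)}$. By (2.2),

$$\|q\|_{L^\infty(0,\tau;H)}\le2\|e\|\,|\rho|([0,\tau]),$$

and the right-hand side tends to $2\|e\|\,\eta(\{0\})$ as $\tau\to0$.

## 4 The elliptic problem with a scalar control

The same proof gives the elliptic optimality system, cf. [7, Corollary 4.1]. Let $\Omega$ be a bounded domain, $\nu,\lambda,\varepsilon>0$, $e,y_d,y_b\in H$, and $u_b\in\mathbb R$. Now let $Z\colon H\to V$ be the solution operator of the Poisson equation with homogeneous Dirichlet data. Define $Av=(Zv,e)$ for $v\in H$ and $S\rho=\rho\,Ze$ for $\rho\in\mathbb R$. The regularized problem is

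$$\min\ \frac12\|SAv-y_d\|^2+\frac\nu2|Av|^2+\frac\varepsilon2\|v\|^2\quad\text{s.t.}\quad\lambda v+SAv\le y_b\ \text{ a.e. in }\Omega,\quad Av\le u_b. \tag{P$^e_\lambda$}$$

**Corollary 4.1.** *Suppose that some feasible $\tilde v$ satisfies $A\tilde v<u_b$. A control $\bar v\in H$, with $\bar z=Z\bar v$ and $\bar y=SA\bar v$, solves $(P^e_\lambda)$ if and only if it is feasible and there are nonnegative $\mu\in H$ and $\eta\in\mathbb R$ such that the adjoint states*

$$p=Z(\bar y-y_d+\mu)\in V,\qquad q=\big((\nu\bar z+p,e)+\eta\big)Ze\in V$$

*satisfy*

$$(\mu,\lambda\bar v+\bar y-y_b)=0,\qquad\eta\,(A\bar v-u_b)=0,\qquad\varepsilon\bar v+q+\lambda\mu=0.$$

*Proof.* Since $Z$ is symmetric on $H$, the operator $S$ is the adjoint of $A$. The proofs of Lemma 3.2 and Theorem 3.3 therefore apply with $H$ in place of $L^2(Q)$ and $\mathbb R$ in place of $C([0,T])$ and $L^2(0,T)$. The component $\mu_a$ is omitted, and so is the subtraction of $\min(\mu_{a,k},\mu_{b,k})$. $\square$
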